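\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\newcommand{\ant}{\operatorname{ant}}
\newcommand{\de}{\operatorname{de}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\bl}{\operatorname{bl}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\PP}{\mathbf P}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ful}{\mathrel{-\!\!\!-}}
\newcommand{\into}{\mathrel{{*}\!\!\to}}
\newcommand{\from}{\mathrel{\leftarrow\!\!{*}}}

\title{Identifying chain graphs and ancestral graphs beyond Markov equivalence in categorical models with interactions of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

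\begin{document}
\maketitle

\begin{abstract}
We study graphical models for strictly positive contingency tables in which the marginal log-linear interactions of order higher than some $k\ge2$ are set to zero. For maximal ancestral graphs, which include multivariate regression chain graphs, and for classical chain graphs, we determine exactly when two graphs give the same model. The condition is finer than Markov equivalence. For instance, with main-effects logistic regressions and constant pairwise odds ratios, the model determines every block of joint responses of a multivariate regression chain graph that, together with its parents, has at least four variables. For almost every distribution in the connected component of the model that contains independence, the Bayesian information criterion recovers the graph up to this finer equivalence.
\end{abstract}

\section{Introduction}

The independencies of a distribution determine a graph at best up to Markov equivalence. They often leave open which of two variables is the response, whether an association is a regression effect or a residual association between joint responses, and which type of chain graph is appropriate. These choices are then made on subject-matter grounds.

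For categorical data, however, the fitted model is often smaller than the independence model. Marchetti and Lupparelli \cite{ml} parametrize the multivariate regression chain graphs of Cox and Wermuth \cite{cw} by multivariate logistic regressions \cite{gm}. They suggest starting from the model without interactions of order higher than two, which has one term for each node and one for each edge. Similar reductions for more general mixed graphs are studied in \cite{er,serr}. A reduced model depends on more than the independencies of its graph, because the graph also selects the marginal table in which each interaction is required to vanish. It is therefore natural to ask how much of the graph such a model determines.

Equivalence of the unreduced models is well understood \cite{fry,sr,ws,he}. For directed acyclic graphs, Heckerman \cite{heck} observed that Markov equivalent graphs with generalized linear regressions may define different families. Identification beyond Markov equivalence is known for linear non-Gaussian models, without and with confounding \cite{shim,wd}. For discrete variables it has been obtained from additive noise \cite{pjs} or from ordered categories \cite{nm,mm}. The models considered here use neither a numerical scale nor an ordering of the levels, and they do not restrict the joint distribution of two adjacent variables considered on their own.

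In this paper we characterize the equivalence of the models of order $k$, for every $k\ge2$ and any numbers of levels. Each of the two graphs may be a maximal ancestral graph \cite{rs} or a classical (LWF) chain graph \cite{fry}. By Theorem~\ref{th:eq}, the models coincide if and only if the graphs are Markov equivalent and their \emph{large units} have the same sets of descendants. Roughly, a unit is large when it depends on more than $k$ of its non-descendants. For multivariate regression chain graphs the rule is that the components having, with their parents, at least $k+2$ nodes must agree. Such a component with two or more responses cannot be reproduced by any directed acyclic or LWF graph. Theorem~\ref{th:id} deduces that the graph is identified up to this equivalence, as a smallest model containing the distribution, for almost every distribution in the component of the model that contains independence.

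The main difficulty lies in the joint responses, since the multivariate logistic link has no explicit inverse. We solve its equations near the boundary where all non-reference levels are rare, and reduce the problem by induction to tables of four variables.

\section{Chain graphs and ancestral graphs}

A graph $G$ has a finite node set $V$ and at most one edge between two nodes. An edge is an arrow $u\to v$, a full line $u\ful v$ or a dashed line. We write a dashed line as $u\leftrightarrow v$, because it counts as having an arrowhead at both ends, and $u\into v$ stands for any edge with an arrowhead at $v$. The \emph{skeleton} is the set of adjacent pairs, and $\pa(A)$ is the set of nodes outside $A$ with an arrow into $A$.

A path is \emph{anterior} if all its edges are full lines or arrows pointing forwards. We write $u\preceq v$ if $u=v$ or there is such a path from $u$ to $v$, and put
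\[
\ant(A)=\{u: u\preceq v\text{ for some }v\in A\},\qquad
\de(A)=\{u: v\preceq u\text{ for some }v\in A\}.
\]
A set $M$ is anterior if $\ant(M)=M$. All our graphs satisfy
\begin{equation}\label{eq:G}
u\into v\quad\text{implies}\quad v\not\preceq u .
\end{equation}
Such a graph is an \emph{LWF chain graph} if it has no dashed lines, and is \emph{ancestral} if no endpoint of a full line receives an arrowhead.

The \emph{units} of $G$ are the connected components formed by the full lines alone. By \eqref{eq:G}, they are partially ordered by $\preceq$. A unit is \emph{terminal} in an anterior set $M$ if it is maximal among the units in $M$.

An inner node of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it. A \emph{collider section} is a path $a\into u_1\ful\cdots\ful u_m\from b$ with $m\ge1$, and it is a \emph{complex} if it has no chords. A path contains a collider section exactly when an arrowhead pointing forwards is followed, on a later edge, by one pointing backwards. A \emph{collider path} is a single edge, a collider section, or a path whose inner nodes are all colliders. The \emph{augmented graph} $G^a_M$ is the undirected graph on $M$ that joins the ends of every collider path within $M$.

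We call a non-empty set $A$ \emph{linked} if it is complete in $G^a_{\ant(A)}$. For graphs without full lines these are the parametrizing sets of \cite{he}. An ancestral graph is \emph{maximal} if every linked pair is adjacent \cite{rs}, a property that LWF chain graphs always have. \emph{From now on, every graph is either a maximal ancestral graph or an LWF chain graph.}

\begin{defn}
The model $\PP(G)$ consists of the strictly positive distributions $p$ such that, for every anterior set $M$, the margin $p_M$ is Markov with respect to $G^a_M$.
\end{defn}

This is the usual global Markov property in both classes; see \cite{fry} and \cite{rs}, Theorem 3.18. A multivariate regression chain graph has dashed lines within its chain components and arrows between them, consistent with an ordering of the components. It is a maximal ancestral graph, and $\PP(G)$ is then the model of \cite{ml}; see \cite{jv}, Corollary 9 and Theorem 18.

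Two graphs are \emph{Markov equivalent} if they encode the same independence statements. We use two known criteria.
\begin{itemize}
\item[(\textsc{e1})] Two LWF chain graphs are Markov equivalent if and only if they have the same skeleton and complexes \cite{fry}.
\item[(\textsc{e2})] Two maximal ancestral graphs are Markov equivalent if and only if they have the same skeleton and complexes and, on each path that is discriminating in both, $z$ is a collider in both or in neither \cite{sr,zhang}.
\end{itemize}
Here a path $x,q_1,\ldots,q_m,z,y$, with $m\ge1$, is \emph{discriminating} if $x$ and $y$ are not adjacent and each $q_i$ is a collider with $q_i\to y$.

\begin{defn}
For a unit $K$, let $N(K)=K\cup(V\setminus\de(K))$. The \emph{blanket} $\bl(K)$ is the set of nodes outside $K$ that are joined to a node of $K$ in $G^a_{N(K)}$. Given $k$, the unit is \emph{large} if $|\bl(K)|>k$, and
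\[
\DD_k(G)=\{\de(K): K\text{ is a large unit of }G\}.
\]
\end{defn}

\begin{rem}\label{rem:bl}
In an LWF chain graph, $\bl(K)=\pa(K)$. In an ancestral graph a large unit is a single node. In a multivariate regression chain graph, the blanket of a node $w$ of the component $T$ is $(T\cup\pa(T))\setminus\{w\}$.
\end{rem}

\section{Models of bounded order}

\subsection{Notation}

The variable $X_v$ has levels $0,\ldots,r_v-1$, where $r_v\ge2$. For a function $f$ of the cells, $\Delta_vf$ is $f$ minus the function obtained by setting $x_v=0$, and $\Delta_A=\prod_{v\in A}\Delta_v$. Thus $\Delta_A\log p_M\equiv0$ says that the table $p_M$ has no log-linear interaction containing $A$.

\begin{defn}
For $k\ge2$, the model of order $k$ is
\[
\PP_k(G)=\{p\in\PP(G): \Delta_A\log p_{\ant(A)}\equiv0\text{ whenever }|A|>k\}.
\]
Its \emph{principal component} $\PP_k^\circ(G)$ is the connected component containing the uniform distribution.
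\end{defn}

\begin{exa}
Let $G$ be a multivariate regression chain graph, and let $\pre(T)$ be the union of the components preceding $T$. Any non-empty $A$ can be written as $B\cup b$, with $\varnothing\ne B\subseteq T$ and $b\subseteq\pre(T)$. For $p\in\PP(G)$,
\[
\Delta_A\log p_{\ant(A)}=\Delta_A\log p_{B\mid\pa(B)}=\Delta_A\log p_{B\cup\pre(T)} .
\]
Hence $\PP_k(G)$ is obtained by deleting the regression coefficients of \cite{ml} whose log-linear order exceeds $k$. For $k=2$, the logits of each response are additive in its parents, each dashed line carries constant log odds ratios, and all other multivariate logistic contrasts vanish. For an LWF chain graph, $\PP_2(G)$ is instead a sequence of conditional log-linear models with pairwise terms.
\end{exa}

\subsection{Parametrization}

Let $\theta_A$ be the vector of values of $\Delta_A\log p_{\ant(A)}$ at the cells with $x_v\ne0$ exactly for $v\in A$. Each set $A$ is thereby assigned to the smallest anterior margin containing it. So $\theta=(\theta_A)$ is a complete hierarchical marginal log-linear parametrization, and it is a diffeomorphism from the positive distributions onto an open set (\cite{br}, Theorem 2). Let $\LL_k(G)$ be the family of linked sets with at most $k$ nodes.

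\begin{prop}\label{pr:par}
A positive distribution belongs to $\PP_k(G)$ if and only if $\theta_A=0$ for all non-empty $A\notin\LL_k(G)$. Hence $\PP_k(G)$ is a closed analytic submanifold of the open simplex, of dimension $\sum_{A\in\LL_k(G)}\prod_{v\in A}(r_v-1)$. Its tangent space at the uniform distribution is the sum of the analysis of variance subspaces indexed by $\LL_k(G)$.
\end{prop}

Versions of the first statement are given in \cite{ml,er,rbn}. A short proof covering all our graphs is included in the Appendix.

\begin{rem}\label{rem:conn}
The principal component contains all members of the model near a positive product distribution. It is the whole model when the free parameters are variation independent. This holds for LWF chain graphs, and for multivariate regression chain graphs whose components have at most two nodes; see \cite{er}, Section 5. We do not know whether $\PP_k(G)$ is always connected.
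\end{rem}

\section{Equivalence and identification}

\subsection{A graphical criterion}

We begin with the smallest case in which Markov equivalence is not enough.

\begin{exa}\label{ex:four}
On three nodes, all complete graphs have the same second-order model, that of no three-factor interaction. On four nodes, the four-factor interaction and the four three-factor interactions vanish. The interaction of the triple omitting $w$ vanishes marginally if all three edges at $w$ have an arrowhead there, and conditionally on $X_w$ otherwise. This gives 16 systems of equations, all within the saturated independence model. The theorem below shows that they define 16 different models.
\end{exa}

The general rule is the following. It is proved, with the other results of this section, in the Appendix.

\begin{theo}\label{th:eq}
Let each of $G$ and $H$ be a maximal ancestral graph or an LWF chain graph on $V$. For $k\ge2$ and any numbers of levels $r_v\ge2$, the following are equivalent:
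\begin{itemize}
\item[(a)] $\PP_k(G)=\PP_k(H)$;
\item[(b)] $\PP^\circ_k(G)=\PP^\circ_k(H)$;
\item[(c)] $G$ and $H$ are Markov equivalent and $\DD_k(G)=\DD_k(H)$.
\end{itemize}
If they hold, every arrowhead at a large unit of $G$ is also present in $H$.
\end{theo}

The family $\DD_k(G)$ is found by graph searches alone. It is empty for $k\ge|V|-1$ and grows as $k$ decreases, so that deleting further orders of interaction refines Markov equivalence step by step.

\begin{cor}\label{cor}
Let $k\ge2$.
\begin{itemize}
\item[(i)] Two maximal ancestral graphs have the same model of order $k$ if and only if they are Markov equivalent and have the same large nodes, with the same arrowheads at these nodes.
\item[(ii)] Two multivariate regression chain graphs have the same model of order $k$ if and only if they are Markov equivalent and have the same components $T$ with $|T\cup\pa(T)|\ge k+2$, each with the same parents.
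\item[(iii)] If a multivariate regression chain graph has such a component with $|T|\ge2$, then no LWF chain graph, and in particular no directed acyclic graph, has the same model of order $k$.
\end{itemize}
\end{cor}

For instance, all arrangements of $d\ge4$ variables into an ordered sequence of blocks give Markov equivalent complete multivariate regression chain graphs. The second-order model determines the block containing the fourth variable and all later blocks, in their order. A connected covariance graph on at least four nodes is determined completely, among all the graphs considered here.

\subsection{Model selection}

Different models might still overlap substantially. The next result excludes this on the principal component, even when the order is unknown. ``Almost every'' refers to Lebesgue measure on the free parameters in Proposition~\ref{pr:par}.

\begin{theo}\label{th:id}
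Let $G$ be a maximal ancestral graph or an LWF chain graph, and let $k\ge2$. For almost every $p\in\PP^\circ_k(G)$ the following hold.
\begin{itemize}
\item[(i)] If $p\in\PP_l(H)$, where $H$ is of either kind and $l\ge2$, then $\dim\PP_l(H)\ge\dim\PP_k(G)$. In case of equality, $\PP_l(H)=\PP_k(G)$ and condition (c) of Theorem~\ref{th:eq} holds.
\item[(ii)] Given $n$ independent observations from $p$, let $(H,l)$ minimize the Bayesian information criterion over all these models. With probability tending to one as $n\to\infty$, $G$ and $H$ satisfy condition (c).
\end{itemize}
\end{theo}

\begin{exa}
The General Social Survey analysis in \cite{ml} has three responses: opinions on gun permits (1), the death penalty (2) and abortion (3). The selected graph has $1\leftrightarrow2\leftrightarrow3$, arrows from gender to all three responses, and arrows from job satisfaction to 2 and 3. The dashed lines are read there as residual associations due to latent variables.

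The independencies alone do not single out this reading, since replacing the dashed lines by $1\to2\leftarrow3$ gives a Markov equivalent directed acyclic graph. The selected model, however, is of second order, and $|T\cup\pa(T)|=5$. By Corollary~\ref{cor}, no other multivariate regression chain graph and no LWF chain graph has the same second-order model. The same is true at order three. So the choice between the two readings can in principle be made from the likelihood.
\end{exa}

\begin{rem}
The results rest on the absence of higher-order interactions among the \emph{observed} variables. A margin of a logistic directed acyclic graph model with hidden nodes need not have bounded order. Also, Markov equivalent graphs give models with the same tangent space at the uniform distribution. With weak associations, large samples may therefore be needed to separate them; compare \cite{e20}.
\end{rem}

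\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:par}]
If $A\notin\LL_k(G)$ and $A\subseteq B\subseteq\ant(A)$, then $\ant(B)=\ant(A)$ and $B\notin\LL_k(G)$. So the stated conditions on $\theta$ are equivalent to
\begin{equation}\label{eq:con}
\Delta_A\log p_{\ant(A)}\equiv0\qquad\text{for all non-empty }A\notin\LL_k(G).
\end{equation}
Members of $\PP_k(G)$ satisfy \eqref{eq:con}. For the converse we show, by induction on the anterior set $M$, that $p_M$ is Markov to $\Gamma=G^a_M$.

If $K$ is terminal in $M$, its boundary in $\Gamma$ is complete. In an LWF chain graph this boundary is $\pa(K)$. In an ancestral graph it is empty unless $K$ is a single node at which all edges within $M$ have arrowheads. Two collider paths ending at that node form a walk of colliders, which contains a collider path between its ends.

By the mixed parametrization of an exponential family \cite{bn}, there is a positive $q$, Markov to $\Gamma$, with two properties. It has the same margins as $p$ on the complete sets $B$ with $\ant(B)\ne M$, and the same log-linear parameters as $p_M$ on the other complete sets. Let $K$ be terminal. Then $q_{M\setminus K}$ is Markov to the subgraph of $\Gamma$ on $M\setminus K$, and so is $p_{M\setminus K}$ by induction. They have the same margins on all complete sets, so they coincide. Every proper anterior subset of $M$ lies in some such $M\setminus K$. Hence $q$ and $p_M$ have the same $\theta_A$ for all $A\subseteq M$, and $q=p_M$.

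At the uniform distribution, the derivative of \eqref{eq:con} in the direction $f$ is proportional to $\Delta_AE(f\mid x_{\ant(A)})$. It vanishes when the analysis of variance components $f_B$ with $A\subseteq B\subseteq\ant(A)$ vanish, and only then. This gives the tangent space.
\end{proof}

The sufficiency of condition (c) is a collapsibility argument, in the spirit of \cite{ae,e15}.

\begin{proof}[Proof of Theorem~\ref{th:eq}, (c) implies (a)]
Let $p\in\PP(G)=\PP(H)$ and $|A|>k$. Let $M$ be the complement of the union of all $D\in\DD_k(G)$ that are disjoint from $A$. Then $M$ contains $A$ and is anterior in both graphs. Every large unit of $G$ in $M$ has a descendant in $A$, and so lies in $\ant_G(A)$.

Pass from $M$ to $\ant_G(A)$ by removing one terminal unit $K$ at a time. The current set $M'$ is contained in $N(K)$, so
\[
\log p_{M'}-\log p_{M'\setminus K}=\log p_{K\mid M'\setminus K}
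\]
depends only on $K\cup\bl(K)$. As $K$ is disjoint from $A$ and is not large, $\Delta_A$ annihilates this function. Hence $\Delta_A\log p_{\ant_G(A)}=\Delta_A\log p_M$. The same holds for $H$, with the same $M$, and (a) follows.
\end{proof}

Clearly (a) implies (b). For the remaining implication we construct distributions that separate the models. A binary distribution of $Y_S$, with $S\subseteq V$, is \emph{lifted} to $X_V$ as follows. Independently for $v\in S$, put $X_v=0$ if $Y_v=0$, and let $X_v$ be uniform on the other levels if $Y_v=1$. The variables outside $S$ are independent and uniform. In any margin, lifting adds only terms in single variables to the log probability.

\begin{lemma}\label{lem:basic}
\textup{(i)} If a path of $G$ contains no collider section, then $\PP^\circ_k(G)$ contains the lift of a binary Markov chain along the path whose ends are dependent.

\textup{(ii)} If $G$ is ancestral, let $G^-$ be obtained by deleting its full lines. Then $G^-$ is a maximal ancestral graph and $\PP^\circ_k(G^-)\subseteq\PP^\circ_k(G)$.
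\end{lemma}

\begin{proof}
(i) Suppose that $X_v$ is independent of all other variables, and that $u\preceq v$ is adjacent to $v$. Replace $p_v$ by any positive $p_{v\mid u}$. An anterior set containing $v$ contains $u$, so each anterior log margin changes at most by a function of $(x_u,x_v)$. Thus \eqref{eq:con} is preserved, and the change can be made continuously.

Start with a dependent pair on the first edge of the path that has a forward arrowhead, or on the last edge if there is none. The two remaining parts of the path, read away from this edge, are anterior. Their nodes can therefore be added one at a time. A binary Markov chain with dependent neighbours has dependent ends.

(ii) The ends of a deleted line receive no arrowheads, so they are not linked in $G^-$. This gives maximality, and $\PP(G^-)\subseteq\PP(G)$ is immediate. A node of $\ant_G(A)\setminus\ant_{G^-}(A)$ is an endpoint of a full line and has no child in $\ant_G(A)$. It is thus isolated in the subgraph of $G^-$ on $\ant_G(A)$. So the two margins give the same interaction for $A$ on $\PP(G^-)$.
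\end{proof}

We next use an expansion of the kind known in statistical mechanics as a low-density expansion \cite{ru}. Let $S$ be a finite partially ordered set, and let $\dn A$ be the set of elements below or equal to an element of $A$. Let $\delta\in\mathbb R^S$ and $\delta^C=\prod_{v\in C}\delta_v$. For positive numbers $(t_B: B\subseteq S)$ with $t_\varnothing=1$, and for $A,B\subseteq M\subseteq S$, put
\[
t^M_B=\sum_{C\subseteq S\setminus M}\delta^Ct_{B\cup C},\qquad
\ell^M_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\log t^M_B,\qquad
\lambda_A=\ell^S_A .
\]
We identify $B$ with its indicator vector $y$. Given numbers $\gamma_A$, equal to zero for $|A|=1$, consider the system
\begin{equation}\label{eq:sys}
\ell^{\dn A}_A=\gamma_A,\qquad\varnothing\ne A\subseteq S .
\end{equation}
At $\delta=0$ it is an invertible linear system in $\log t$, with solution $\log t_B=\sum_{A\subseteq B}\gamma_A$. By the implicit function theorem this solution extends uniquely to an analytic function of $\delta$ near $0$. From now on $t$ and $\lambda$ refer to this function.

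For small positive $\delta$, the probabilities $q(B)\propto\delta^Bt_B$ define a binary distribution whose baseline interaction for $A$ in the margin $M$ is $\ell^M_A$, if $|A|\ge2$. Suppose that $S\subseteq V$ carries the order $\preceq$ of a graph $G$ without full lines, and that $\gamma$ is supported on $\LL_k(G)$. By Proposition~\ref{pr:par}, the lift of $q$ lies in $\PP_k(G)$. By compactness, for small $\delta$ the solution exists for all $s\gamma$ with $0\le s\le1$ and is continuous in $s$. At $s=0$ it gives a product distribution, so the lift lies in $\PP^\circ_k(G)$. Therefore, for $|A|\ge2$,
\begin{equation}\label{eq:wit}
\text{if }\lambda_A\not\equiv0,\text{ some }p\in\PP^\circ_k(G)\text{ has }\Delta_A\log p_M\not\equiv0\text{ for all }M\supseteq S .
\end{equation}

We need two rules of calculation.
\begin{itemize}
\item[(\textsc{r1})] Let $S=S_1\cup S_2$, where $S_1\cap S_2$ is empty or is a single element $z$ with $\delta_z=0$. If $\gamma$ is supported on subsets of $S_1$ and subsets of $S_2$, then $t$ is the product of the solutions on $S_1$ and on $S_2$. Indeed, every $t^M$ of this product factorizes, so the product solves \eqref{eq:sys}.
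\item[(\textsc{r2})] Let $z$ be maximal, and put $h(B)=t_{B\cup\{z\}}/t_B$ for $B\subseteq S\setminus\{z\}$. Then $t^{S\setminus\{z\}}_B=t_B\{1+\delta_zh(B)\}$ is proportional to the solution on $S\setminus\{z\}$. For non-empty $A\subseteq S\setminus\{z\}$,
\[
\lambda_A=\ell^{S\setminus\{z\}}_A-\delta_z\Delta_Ah+O(\delta_z^2),
\qquad\text{where }\Delta_Ah=\sum_{B\subseteq A}(-1)^{|A\setminus B|}h(B).
\]
\end{itemize}

\begin{lemma}\label{lem:path}
Let $G$ be ancestral, and consider a path from $a$ to $b$ whose inner nodes are all colliders. Then some $p\in\PP^\circ_k(G)$ has $\Delta_{ab}\log p_M\not\equiv0$ for every $M$ containing the path.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic} we may assume that $G$ has no full lines. Call two nodes of the path \emph{close} if every node between them is below one of the two. Close pairs are linked. Take a shortest subsequence $a=v_0,\ldots,v_m=b$ whose consecutive terms are close. By minimality, between any two non-consecutive terms there is a term that is below neither.

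Let $S$ be this subsequence, with $\gamma=\log2$ on consecutive pairs and $\gamma=0$ elsewhere. We show by induction on $m$ that $\lambda_{ab}\not\equiv0$ even when $\delta_a=\delta_b=0$. For $m=1$ we have $\lambda_{ab}=\log2$. Otherwise some inner term is below neither $a$ nor $b$, so some inner term $z=v_j$ is maximal in $S$. By (\textsc{r1}) on $S\setminus\{z\}$, we have $\ell^{S\setminus\{z\}}_{ab}=0$. By (\textsc{r1}) with $S_1=\{v_0,\ldots,v_j\}$ and $S_2=\{v_j,\ldots,v_m\}$, at $\delta_z=0$,
\[
\Delta_{ab}h=h(\varnothing)\bigl(e^{\lambda^{(1)}_{az}}-1\bigr)\bigl(e^{\lambda^{(2)}_{zb}}-1\bigr),
\]
where $\lambda^{(i)}$ belongs to $S_i$. No factor vanishes identically, by induction. Now apply (\textsc{r2}) and \eqref{eq:wit}.
\end{proof}

The next lemma is the main step. Given a tree $\tau$ on $S$, call $A\subseteq S$ \emph{admissible} if the smallest subtree containing $A$ lies in $\dn A$.

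\begin{lemma}\label{lem:tree}
Let $S$ be a partially ordered set with $|S|\ge4$, let $w$ be maximal in $S$, and let $\tau$ be any tree on $S$. There is $\gamma$, supported on admissible sets with at most $|S|-2$ elements, for which $\lambda_{S\setminus\{w\}}\not\equiv0$.
\end{lemma}

\begin{proof}
\emph{Reduction to four elements.} Let $|S|\ge5$. Choose a minimal element $u\ne w$ and contract it into a tree neighbour $c$. This gives a tree $\tau'$ on $S'=S\setminus\{u\}$, for which induction supplies $\gamma'$. For $A\subseteq S'$, put $\gamma_{A\cup\{u\}}=\gamma'_A$ if the subtree of $\tau'$ spanned by $A$ contains $c$, and put $\gamma_A=\gamma'_A$ otherwise. All other entries are zero. Then $\gamma$ has the required support.

Set $\delta_u=0$, so that summing over $u$ is the same as fixing $y_u=0$. For $B\subseteq S'$ let $t^0_B=t_B$ and $t^1_B=t_{B\cup\{u\}}/t_{\{u\}}$. The equations for the sets $A\subseteq S'$ say that $t^0$ solves the system on $S'$ with parameters $\gamma_A$. Since $u$ is minimal, $\dn(A\cup\{u\})=\dn A\cup\{u\}$. So the equations for the sets $A\cup\{u\}$ say that $t^1$ solves it with parameters $\gamma_A+\gamma_{A\cup\{u\}}=\gamma'_A$. Moreover,
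\[
\lambda_{S\setminus\{w\}}=\lambda_{S'\setminus\{w\}}(t^1)-\lambda_{S'\setminus\{w\}}(t^0).
\]
The parameters of $t^0$ vanish on sets containing $c$, so $t^0$ does not depend on $y_c$, by (\textsc{r1}). If $c\ne w$, the last term is therefore zero. If $c=w$, it equals $\gamma_{S'\setminus\{w\}}$, which is zero because this set is too big to be in the support of $\gamma'$. The first term does not vanish identically, as required.

\emph{Four elements.} Let $S=\{w,a,b,c\}$. Suppose that an inner node $v$ of $\tau$ has neighbours $v'$ and $v''$ with $v\prec v'$. Replace the edge $vv''$ by $v'v''$. This creates no new admissible set and increases $\sum_v\deg(v)\,|\dn v|$. After finitely many steps, no inner node is below a neighbour.

Put $\gamma=\log2$ on the edges of the resulting tree and $\gamma=0$ elsewhere. Since $\ell^{abc}_{abc}=0$, by (\textsc{r2}) it is enough to prove that $\Delta_{abc}h\not\equiv0$ at $\delta_w=0$, where
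\[
h(B)=\exp\sum_{A\subseteq B}\lambda_{A\cup\{w\}} .
\]
At $\delta=0$, the ratio $t_{B\cup\{v\}}/t_B$ is $2^j$, where $j$ is the number of neighbours of $v$ in $B$. Expanding \eqref{eq:sys} thus gives
\begin{equation}\label{eq:first}
\lambda_A=\gamma_A-\sum\{\delta_v: v\notin\dn A,\ v\text{ adjacent in }\tau\text{ to all of }A\}+O(|\delta|^2).
\end{equation}
Up to relabelling there are four trees.

\emph{Case 1: the star with centre $w$.} At $\delta=0$ we have $h=2^{y_a+y_b+y_c}$, so $\Delta_{abc}h=1$.

\emph{Case 2: the path $a,w,b,c$.} By \eqref{eq:first}, $\Delta_ch=-\delta_b2^{y_a+y_b}+O(|\delta|^2)$ as a function of $(y_a,y_b)$. So $\Delta_{abc}h=-\delta_b+O(|\delta|^2)$.

\emph{Case 3: the star with centre $a$.} By \eqref{eq:first}, $\Delta_ch=-\delta_a2^{y_a}(1+y_b)+O(|\delta|^2)$. So $\Delta_{abc}h=-\delta_a+O(|\delta|^2)$.

\emph{Case 4: the path $w,a,b,c$.} The only possible relations placing $a$ or $b$ below another element are $a\prec c$ and $b\prec w$. If both hold, then $\{w,c\}$ is admissible, and we apply Case 2 to the path $c,w,a,b$ instead.

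Otherwise set $\delta_w=\delta_c=0$ and take $\delta_a,\delta_b>0$. Let $U^{ij}$ be the $2\times2$ table with rows $y_a$, columns $y_b$ and entries $\delta_a^{y_a}\delta_b^{y_b}t_B$, where $y_w=i$ and $y_c=j$. Thus $h=U^{1j}/U^{0j}$. By the equations for the sets containing $a$ and $b$, all four tables have odds ratio 2.

Let $R(s,s')$ be the probability table with row odds $s$, column odds $s'$ and odds ratio 2, and put $f(s)=(1+s)/(1+2s)$. Under $R(s,s')$ the probability of $y_a=1$ given $y_b$ is $s2^{y_b}f(s')+O(s^2)$. Since the odds ratios agree, it follows that
\begin{equation}\label{eq:R}
\frac{R(2s,s')}{R(s,s')}=\kappa\rho^{y_a}\sigma^{y_b},\qquad
\kappa=1+O(s),\quad\rho=2+O(s),\quad\sigma=1-sf(s')+O(s^2),
\end{equation}
uniformly for small $s'$.

Suppose that neither relation holds. The remaining equations say that $U^{ij}$ is a constant multiple of $R(2^i\delta_a,2^j\delta_b)$, the constant being the same for all $i,j$. By \eqref{eq:R},
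\[
\Delta_{abc}h=-\delta_a\{f(2\delta_b)-f(\delta_b)\}+O(\delta_a^2)\not\equiv0 .
\]

Suppose that only $a\prec c$ holds. The equations for sets without $c$ are unchanged, so $U^{10}/U^{00}$ is given by \eqref{eq:R} with $(s,s')=(\delta_a,\delta_b)$. The equations for sets containing $c$ say that $U^{i1}$ has the same row totals as $U^{i0}$, with the odds in each row doubled. Hence
\[
U^{i1}=U^{i0}\,2^{y_b}f(2^{y_a}\sigma^io),
\]
where $o$ denotes the odds in the row $y_a=0$ of $U^{00}$. Fix a small $\delta_a$ and let $\delta_b\to0$, so that $o\to0$. Then $\Delta_ch=-\kappa(\sigma-1)(2\rho)^{y_a}\sigma^{y_b}o+O(o^2)$, and
\[
\Delta_{abc}h=-\kappa(2\rho-1)(\sigma-1)^2o+O(o^2)\not\equiv0 .
\]

Suppose that only $b\prec w$ holds. The equations are those of the preceding paragraph with $w,a$ exchanged with $c,b$. So $h=2^{y_a}f(2^{y_b}\tilde\sigma^j\tilde o)$, where $\tilde\sigma=1-\delta_bf(\delta_a)+O(\delta_b^2)$ and $\tilde o$ denotes the odds in the column $y_b=0$ of $U^{00}$. Fixing a small $\delta_b$ and letting $\delta_a\to0$ gives $\Delta_{abc}h=-(\tilde\sigma-1)\tilde o+O(\tilde o^2)\not\equiv0$.
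\end{proof}

\begin{lemma}\label{lem:markov}
If $\PP^\circ_k(G)=\PP^\circ_k(H)$, then $G$ and $H$ are Markov equivalent and have the same skeleton, complexes and linked sets.
\end{lemma}

\begin{proof}
The tangent spaces show that $\LL_k(G)=\LL_k(H)$, so the skeletons agree. For non-adjacent $a$ and $b$, every distribution in the common component satisfies
\begin{equation}\label{eq:pair}
\Delta_{ab}\log p_{\ant_G(a,b)}\equiv0\qquad\text{and}\qquad\Delta_{ab}\log p_{\ant_H(a,b)}\equiv0 .
\end{equation}
The inner nodes of a complex of $H$ with ends $a,b$ lie outside $\ant_H(a,b)$. By Lemma~\ref{lem:basic}(i) and \eqref{eq:pair}, this path contains a collider section, and hence a complex, of $G$. The same holds with $G$ and $H$ exchanged. No complex properly contains another complex of the same graph, so the complexes agree.

If both graphs are LWF chain graphs, (\textsc{e1}) applies. Suppose that both are ancestral, and consider a path discriminating in both on which $z$ is a collider in $H$ only. Then the whole path lies in $\ant_G(x,y)$, and Lemma~\ref{lem:path} for $H$ contradicts \eqref{eq:pair}. By symmetry, (\textsc{e2}) applies.

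It remains to treat an LWF chain graph $G$ and an ancestral graph $H$. Now every complex has just one inner node. Let $W$ be the set of descendants in $G$ of these inner nodes. We claim that each $v\in W$ receives an arrowhead in $H$. Take a complex $a\to v_0\leftarrow b$ and an anterior path $v_0,\ldots,v_m=v$ in $G$, with $m$ as small as possible. The case $m=0$ is clear. If $m\ge1$, minimality shows that the path has no chords and that $v_1$ is not adjacent to both $a$ and $b$. Since the complexes agree and $H$ is ancestral, we obtain successively $v_0\to v_1\to\cdots\to v_m$ in $H$.

For a unit $K\subseteq W$ of $G$, let $\Gamma$ be the skeleton on $K\cup\pa(K)$ with $\pa(K)$ made complete. Suppose that $\Gamma$ has a chordless cycle of length at least four. At most two of its nodes are in $\pa(K)$. If there are two, they are adjacent in $G$, for otherwise $G$ would have a complex with several inner nodes. The cycle is therefore chordless in the skeleton. It has no collider in $G$, and hence none in $H$. An arrowhead on it in $H$ would propagate round the cycle and contradict \eqref{eq:G}. So it consists of full lines in $H$, contrary to the claim.

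Thus $\Gamma$ is chordal. It has an ordering, starting with $\pa(K)$, in which the earlier neighbours of each node form a complete set \cite{lau}. Direct the lines of each such $K$ by this ordering, and turn all arrows within $V\setminus W$ into full lines. The resulting graph $G'$ is both an LWF chain graph and ancestral. It has the skeleton and complexes of $G$, so it is Markov equivalent to $G$.

A path discriminating in both $G'$ and $H$ has the form $x,q,z,y$, with $x\to q\leftarrow z\to y$ in $G'$, because $G'$ has no dashed lines. Suppose that $z$ is a collider in $H$. By maximality, $z\notin\ant_H(x,y)$. So $x$ and $z$ are not adjacent, since $x,z,y$ would otherwise be a complex of $H$ but not of $G'$. Hence $x\to q\leftarrow z$ is a complex of $G$. As $x,q,y$ is not a complex, $q$ and then $z$ lie in $\ant_G(x,y)$. Again Lemma~\ref{lem:path} contradicts \eqref{eq:pair}. So $G'$ and $H$ are Markov equivalent by (\textsc{e2}).

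In all cases $\PP(G)=\PP(H)$, and Proposition~\ref{pr:par} with $k\ge|V|$ shows that the linked sets agree.
\end{proof}

\begin{lemma}\label{lem:large}
Suppose that $\PP^\circ_k(G)=\PP^\circ_k(H)$, and let $C$ be a large unit of $G$. Then every arrowhead at $C$ is present in $H$, and $C$ meets a large unit of $H$.
\end{lemma}

\begin{proof}
Suppose first that $G$ is ancestral, so that $C=\{w\}$. Let $v\into w$ be any edge with an arrowhead at $w$. Let $D$ be the set of nodes reached from $w$ by dashed lines within $N(w)$, so that $\bl(w)\cup\{w\}=D\cup\pa(D)$. Take a spanning tree of dashed lines on $D$, and attach each node of $\pa(D)$ as a leaf by one of its arrows. This tree has at least $k+2$ nodes. Choose a subtree with $k+1$ nodes containing $w$. If it contains $v$, extend it by one further node. If not, attach $v$ by the edge $v\into w$.

We obtain a tree on a set $S\subseteq N(w)$ of $k+2$ nodes, all of whose paths are collider paths. Order $S$ as in $G^-$. Then $w$ is maximal, and all admissible sets, including $S$, are linked. Put $A=S\setminus\{w\}$. By Lemma~\ref{lem:tree}, \eqref{eq:wit} and Lemma~\ref{lem:basic}(ii), some $p\in\PP^\circ_k(G)$ has $\Delta_A\log p_M\not\equiv0$ for all $M\supseteq S$. Since $p\in\PP_k(H)$ and $|A|=k+1$, we conclude that $w\notin\ant_H(A)$. In particular, $v\into w$ in $H$.

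Let $K$ be the unit of $w$ in $H$. Then $A$ is disjoint from $K$ and $\ant_H(S)\subseteq N_H(K)$. As $S$ is linked in $H$ by Lemma~\ref{lem:markov}, we get $A\subseteq\bl_H(K)$. So $K$ is large.

Suppose next that $G$ is an LWF chain graph. Take any $A\subseteq\pa(C)$ with $|A|=k+1$, a child $c(a)\in C$ of each $a\in A$, and a node $w\in C$. Let $Y_A$ be uniform and
\[
q(y_C\mid y_A)\propto\delta^{y_w}\,2^{\sum_ay_ay_{c(a)}}\exp\Bigl\{-\beta\sum_{u\ful v\text{ in }C}|y_u-y_v|\Bigr\}.
\]
In an anterior margin of the lift, the only term not belonging to a node or an edge is the normalizing constant. It depends on $x_A$ alone, and it occurs only in margins containing $C$. There $A$ is complete in the augmented graph, whereas $\ant_G(A)$ does not meet $C$. So the lift lies in $\PP_k(G)$. It lies in the principal component, since the same holds as the edge coefficients are shrunk to zero.

As $\beta\to\infty$, the conditional probability that $Y$ vanishes on a given non-empty subset of $C$ tends to $(1+\delta2^{\sum_ay_a})^{-1}$. The $A$-interaction of its logarithm is $-\delta+O(\delta^2)$. Therefore $\ant_H(A)$ does not meet $C$. As $A$ was arbitrary, all arrowheads at $C$ are present in $H$.

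Let $K$ be minimal among the units of $H$ that meet $C$. For $a\in\pa_G(C)$ take a shortest path $a,u_1,\ldots,u_m$ with all $u_i\in C$ and $u_m\in K$. It has no chords, and no collider section in $G$. In $H$ we have $a\into u_1$. If $m\ge2$, the minimality of $K$ gives $u_{m-1}\from u_m$ in $H$, so the path would contain a complex of $H$. Hence $m=1$. Thus $\pa_G(C)\subseteq\bl_H(K)$, and $K$ is large.
\end{proof}

\begin{lemma}\label{lem:de}
Let $G$ and $H$ have the same skeleton and complexes, and let $K$ be the unit of $w$ in $H$. If all arrowheads of $H$ at $K$ are present in $G$, then $\de_G(w)\subseteq\de_H(w)$.
\end{lemma}

\begin{proof}
A shortest anterior path of $G$ from $w$ to $v$ has no chords, by \eqref{eq:G}. Suppose that it has a backward arrowhead in $H$, and take the first one. If an earlier edge has a forward arrowhead in $H$, the path contains a complex of $H$ but none of $G$. Otherwise the earlier edges are full lines of $H$, so the backward arrowhead is at $K$ and is present in $G$. Both are impossible, so the path is anterior in $H$.
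\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eq}, (b) implies (c)]
Markov equivalence is given by Lemma~\ref{lem:markov}, and the assertion on arrowheads by Lemma~\ref{lem:large}. A large unit $C$ of $G$ shares a node $w$ with a large unit $K$ of $H$. The arrowheads at $C$ are present in $H$ and, by symmetry, those at $K$ are present in $G$. Applying Lemma~\ref{lem:de} in both directions gives
\[
\de_G(C)=\de_G(w)=\de_H(w)=\de_H(K).
\]
So $\DD_k(G)\subseteq\DD_k(H)$, and equality follows by symmetry.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (i), necessity follows from Lemmas~\ref{lem:markov} and~\ref{lem:large}, since large units are single nodes. Sufficiency follows from (\textsc{e2}), Lemma~\ref{lem:de} and Theorem~\ref{th:eq}. By Remark~\ref{rem:bl}, the large nodes in (ii) are those of the stated components. Given the skeleton, the arrowheads at these nodes determine the components and their parents, and conversely. In (iii) a dashed line joins two large nodes, so it is present in every graph with the same model.
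\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
There are finitely many models $\PP_l(H)$, each the zero set of analytic functions on the open simplex. Each therefore either contains the connected manifold $\PP^\circ_k(G)$ or meets it in a null set. Let $p$ avoid these null sets.

If $p\in\PP_l(H)$, then $\PP^\circ_k(G)\subseteq\PP_l(H)$. The tangent spaces give $\LL_k(G)\subseteq\LL_l(H)$, and hence the inequality of dimensions. In case of equality, $\LL_k(G)=\LL_l(H)$, and $\PP^\circ_k(G)$ is open and closed in $\PP_l(H)$, so it equals $\PP^\circ_l(H)$. Put $j=\min(k,l)$. The common family contains no set with more than $j$ nodes, so $\PP_k(G)=\PP_j(G)$ and $\PP_l(H)=\PP_j(H)$. These models coincide by Theorem~\ref{th:eq}. The linked sets of $G$ and $H$ agree by Lemma~\ref{lem:markov}, so also $\PP_k(H)=\PP_j(H)=\PP_k(G)$. This proves (i).

A model not containing $p$ is closed in the open simplex, so it is at positive Kullback--Leibler divergence from $p$, and its deviance grows linearly in $n$. For a model containing $p$, the deviance is at most that of $p$ itself, which is bounded in probability. With probability tending to one, the penalty of $\log n$ per parameter therefore selects a model of least dimension among those containing $p$. Now (ii) follows from (i).
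\end{proof}

\end{document}
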